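\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cid}{\xrightarrow{\mathbb{L}}}
\newcommand{\cip}{\xrightarrow{\mathbb{P}}}

\title{\bf A Short Proof of Asymptotic Normality for Stochastic Gradient Methods under $\phi$-mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chen and Shang proposed running two mini-batch stochastic gradient descent (SGD) trajectories on alternate blocks of a $\phi$-mixing time series. They proved that the weighted average of the iterates is asymptotically normal and that a multiplier bootstrap reproduces the limit. We give a short proof of both results. Once finitely many blocks are set aside, the entire input of either trajectory is arbitrarily close in total variation to a sequence of independent blocks. It is therefore enough to linearize the algorithm for independent blocks, where the gradients have no conditional bias. The proof uses four short lemmas and two classical facts about $\phi$-mixing sequences. It also removes the upper bound on the batch-size exponent, weakens the mixing condition, and needs two moments instead of four.
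\end{abstract}

\section{Introduction}
The object of interest is the minimizer of an expected loss,
\begin{equation}
\theta^*=\arg\min_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\E\{l(Z,\theta)\},\qquad \Theta\subset\mathbb{R}^d .
\end{equation}
It has to be learned from a stationary stream $Z_1,Z_2,\ldots$ of dependent copies of $Z$. Dependence changes the limiting variance of averaged SGD, so confidence intervals designed for independent data can have the wrong level. \citet{LCS}, hereafter LCS, addressed this for $\phi$-mixing data by a mini-batch algorithm with growing blocks. Their main result is a central limit theorem for this algorithm (their Theorem 2), together with its bootstrap counterpart (their Theorem 3). The purpose of this paper is to prove these results more simply.

\subsection{Related Works}
Averaging of SGD iterates goes back to \citet{Ruppert} and \citet{PJ}. Analyzing the average through summation by parts is standard; see, for example, \citet{BM}. \citet{Fang} introduced the online multiplier bootstrap for independent data. For growing batches, \citet{GWWa,GWWb} obtained mean-square bounds for the iterates and their batch-weighted average, under Lipschitz conditions on the random gradients. The rate ``learning rate divided by batch size'' that we use appears in their work.

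For dependent data, \citet{Duchi} and \citet{AD} bounded optimization and generalization errors. \citet{RB} studied covariance estimation under Markovian sampling, and \citet{SZZ} studied the last iterate under martingale-type dependence. These papers do not treat the limit law of the LCS estimator, for which we know of no proof other than the original one.

The comparison of separated blocks with independent blocks in total variation is classical \citep{VR,Eberlein,Yu}, and \citet{Berbee} gave its coupling form. It motivated the design of the LCS algorithm.

\medskip\noindent\textbf{Notation:} The arrows $\cid$ and $\cip$ stand for convergence in law and in probability. Conditional convergence in law ``in probability'' means that the bounded Lipschitz distance between the conditional law and the limit tends to zero in probability. We write $u_t\lesssim v_t$ when $u_t/v_t$ is bounded, and $u_t\asymp v_t$ when $v_t/u_t$ is bounded too. The norm $\|\cdot\|$ is Euclidean, and $\law(X)$ is the law of $X$.

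\subsection{Challenges and Our Contribution}
Under mixing, the current iterate is not independent of the next block. LCS handle this one step at a time, comparing each conditional moment with its value for an independent copy of the block. The resulting errors must then be carried through the consistency proof, the rate of convergence and the expansion of the average. Their argument runs through Lemmas S.1--S.27 of their supplement. Besides a mixing central limit theorem, it invokes a higher-moment inequality and a strong law for mixing sequences.

There are two obstacles to replacing all blocks by independent ones at once. The early gaps are short, and the blocks of one trajectory are adjacent to those of the other. Both obstacles disappear if the statement to be transferred is that \emph{the linearization error of one trajectory is negligible}. This statement tolerates arbitrary dependence among finitely many initial blocks. Moreover, two negligible errors have a negligible sum, whatever their joint law. Our contributions follow from this observation.
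\begin{enumerate}
\item We remove the dependence between blocks once, for the whole trajectory. No conditional mixing inequality or bias term enters the analysis of the algorithm.
\item The linearization then has three terms: a telescoping sum, a martingale and a remainder bounded in $L_1$. The bootstrap theorem needs only a further truncation argument and Lindeberg's theorem.
\item The shorter proof gives more. Every batch-size exponent $\beta>0$ is allowed, subject to one summability condition, and second moments suffice.
\end{enumerate}

Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:theory} states the results and compares their hypotheses with those of LCS, including three conditions that LCS use without listing them. Section \ref{sec:conclusion} concludes, and the Supplement contains all proofs.

\section{Mini-batch Stochastic Gradient Descent on Alternate Blocks}\label{sec:alg}
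Fix positive integers $B_1,B_2,\ldots$, and put $n_0=0$ and $n_t=2(B_1+\cdots+B_t)$. The observations of round $t$ are split into two blocks $W_t^k=(Z_i: i\in I_t^k)$, $k=a,b$, where
\[
I_t^a=\{n_{t-1}+1,\ldots,n_{t-1}+B_t\},\qquad I_t^b=\{n_{t-1}+B_t+1,\ldots,n_t\}.
\]
Let $\Pi$ be the Euclidean projection onto $\Theta$, let $\gamma_t>0$ be the learning rate, and let $\nabla l$ be a measurable gradient or subgradient of the loss. From fixed initial values in $\Theta$, the LCS algorithm computes
\begin{equation}\label{eq:alg}
\theta_t^k=\Pi\Big\{\theta_{t-1}^k-\frac{\gamma_t}{B_t}\sum_{i\in I_t^k}\nabla l(Z_i,\theta_{t-1}^k)\Big\},\qquad
\overline\theta_T=\frac1{n_T}\sum_{t=1}^TB_t(\theta_t^a+\theta_t^b).
\end{equation}
Thus every observation is used, but each trajectory skips a whole block between consecutive updates.

\section{Asymptotic Theory}\label{sec:theory}
One set of assumptions serves for consistency, asymptotic normality and the bootstrap.

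\subsection{Consistency}
\begin{assumption}\label{A:data}
The sequence $\{Z_i\}$ is stationary. There is a non-increasing sequence $\phi$ with $\sum_j\phi^{1/2}(j)<\infty$ such that
\[
|\pr(A'\mid A)-\pr(A')|\le\phi(j)
\]
for all $s,j\ge1$, all $A\in\sigma(Z_i:i\le s)$ with $\pr(A)>0$, and all $A'\in\sigma(Z_i:i\ge s+j)$.\footnote{The proofs also work with past and future exchanged in this definition. Facts (F1) and (F2) below are invariant under time reversal, and in Lemma \ref{lem:tv} one takes the sets $A_j'$ to be disjoint instead of the $A_j$.}
\end{assumption}

\begin{assumption}\label{A:loss}
The parameter space and the loss satisfy the following.
\begin{enumerate}
\item $\Theta$ is compact and convex, and $\theta^*$ is an interior point.
\item $L$ is strongly convex and twice continuously differentiable on $\Theta$. With $G=\nabla^2L(\theta^*)$, we have $\|\nabla^2L(\theta)-G\|\le K\|\theta-\theta^*\|$ for some constant $K$.
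\item For all $\theta\in\Theta$, $\E\{\nabla l(Z,\theta)\}=\nabla L(\theta)$ and $\|\nabla l(Z,\theta)\|\le M(Z)$, where $\E\{M^2(Z)\}<\infty$.
\item $h(\theta):=\E\|\nabla l(Z,\theta)-\nabla l(Z,\theta^*)\|^2\to0$ as $\theta\to\theta^*$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A:rate}
The learning rate and the batch size satisfy the following.
\begin{enumerate}
\item $\gamma_t\asymp t^{-\rho}$ and $B_t\asymp t^\beta$, where $1/2<\rho<1$ and $\beta>0$.
\item $\sum_t\phi(B_t)<\infty$.
\item With $a_t=B_t/\gamma_t$, we have $\sum_{t<T}|\sqrt{a_{t+1}}-\sqrt{a_t}|=o(\sqrt{n_T})$.
\end{enumerate}
\end{assumption}

Three of these conditions are not printed in Assumptions A1--A4 of LCS, but their proof uses each of them. Convexity of $\Theta$ is implicit in the strong convexity of $L$, and they use it to make $\Pi$ a contraction. Assumption \ref{A:loss}(iv) follows from the conclusion of their Lemma S.11, whose proof by dominated convergence presupposes continuity of $\nabla l(Z,\cdot)$ at $\theta^*$. Finally, the proof of their Lemma S.24 takes $B_t$ to be non-decreasing and $|\gamma_{t+1}^{-1}-\gamma_t^{-1}|\lesssim t^{\rho-1}$, which implies Assumption \ref{A:rate}(iii). The next proposition shows that the last two conditions hold in the intended settings and cannot simply be omitted. It is not needed for the proofs of the theorems.

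\begin{proposition}\label{prop:conditions}
Suppose that Assumptions \ref{A:loss}(i)--(iii) and \ref{A:rate}(i) hold.
\begin{enumerate}
\item Assumption \ref{A:loss}(iv) holds if $\nabla l(Z,\cdot)$ is almost surely continuous at $\theta^*$. It also holds if $\nabla l(z,\cdot)$ is any subgradient of a convex loss $l(z,\cdot)$.
\item Assumption \ref{A:rate}(iii) holds if $B_t/\gamma_t$ is non-decreasing. It also holds if $B_t$ is non-decreasing and $|\gamma_{t+1}^{-1}-\gamma_t^{-1}|\lesssim t^{\rho-1}$.
\item If either of these two assumptions is omitted, the limit law in Theorem \ref{thm:clt} below can fail, even for i.i.d.\ data under all the printed assumptions of LCS.
\end{enumerate}
\end{proposition}

Part (i) covers the least squares, least absolute deviation, logistic and quantile losses. Part (ii) covers the schedule $\gamma_t=(t+10)^{-2/3}$, $B_t=\lfloor t^\beta\rfloor$ used by LCS.

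\begin{remark}
All our other conditions follow from A1--A4. These include $\E\{M^p(Z)\}<\infty$ for an even $p\ge4$, and
\begin{equation}\label{eq:LCS}
\beta<\min\{2\rho-1,1-\rho\},\qquad t^{(2\rho+\beta+1)/\beta}\phi^{1/2-1/p}(t)\to0 .
\end{equation}
The second requirement gives $\phi(B_t)\lesssim t^{-(2\rho+\beta+1)}$, and hence Assumption \ref{A:rate}(ii). The gain is substantial for algebraic mixing, $\phi(t)=ct^{-\eta}$. Since $2\rho+1=3(2\rho-1)+4(1-\rho)$, condition \eqref{eq:LCS} forces $2\rho+1>7\beta$ and so $\eta>16p/(p-2)$. We need only $\eta>2$ and $\beta>1/\eta$.
\end{remark}

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{A:data}--\ref{A:rate}, each of $\theta_T^a$, $\theta_T^b$ and $\overline\theta_T$ converges to $\theta^*$ almost surely.
\end{theorem}

This is a by-product of our argument. The preliminary Theorem 1 of LCS gives consistency under a different rate condition, together with a mean-square bound. We neither use nor reprove that statement.

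\subsection{Asymptotic Normality}
Let $r(j)=\E\{\nabla l(Z_{1+j},\theta^*)\nabla l(Z_1,\theta^*)^\top\}$ and
\[
\Sigma=G^{-1}\Big[r(0)+\sum_{j=1}^\infty\{r(j)+r(j)^\top\}\Big]G^{-1}.
\]
LCS write $2r(j)$ in place of $r(j)+r(j)^\top$, which defines the same quadratic form. The following is the main result.

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{A:data}--\ref{A:rate},
\[
\sqrt{n_T}\,(\overline\theta_T-\theta^*)=-\frac1{\sqrt{n_T}}\sum_{i=1}^{n_T}G^{-1}\nabla l(Z_i,\theta^*)+o_P(1)\cid N(0,\Sigma).
\]
\end{theorem}

\subsection{Bootstrap Inference}
Let $V_1,V_2,\ldots$ be i.i.d.\ and independent of the data, with mean one and variance one. The bootstrap estimator $\overline\theta_T^*$ is defined by \eqref{eq:alg} with $\gamma_t$ replaced by $\gamma_tV_t$ in both trajectories. Write $\mathcal D_T=(Z_1,\ldots,Z_{n_T})$.

\begin{theorem}\label{thm:boot}
Under Assumptions \ref{A:data}--\ref{A:rate},
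\[
\sqrt{n_T}\,(\overline\theta_T^*-\overline\theta_T)\,\big|\,\mathcal D_T\cid N(0,\Sigma)\quad\text{in probability}.
\]
\end{theorem}

No higher moment of $V_t$ is required, and $\Sigma$ may be singular in both theorems.

\section{Conclusion and Future Works}\label{sec:conclusion}
When the mixing coefficients across the gaps are summable, the LCS algorithm can be linearized as if its blocks were independent. The two linear terms then add up to an ordinary partial sum of the time series, which explains the long-run covariance in $\Sigma$.

Our results are asymptotic and do not say which batch-size exponent is best at a given sample size. A quantitative version would have to track how the constants depend on the number of initial blocks set aside. Bounded batch sizes, including ordinary SGD, remain outside the method.

\section*{Supplement}
\setcounter{subsection}{0}
\setcounter{equation}{0}
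\renewcommand{\thesubsection}{S.\Roman{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Sections \ref{S:prelim}--\ref{S:clt} prove Theorems \ref{thm:cons} and \ref{thm:clt}, and Section \ref{S:boot} proves Theorem \ref{thm:boot}. Assumptions \ref{A:data}--\ref{A:rate} are in force in these four sections. Section \ref{S:prop} proves Proposition \ref{prop:conditions}.

Translate the parameter so that $\theta^*=0$, and write $g=\nabla l$ and $H=\nabla L$. The constant $C$ may change from line to line. By Assumption \ref{A:loss}, $H(0)=0$, the matrix $G$ is positive definite, and there is $\mu>0$ such that for all $\theta\in\Theta$,
\begin{equation}\label{eq:H}
\theta^\top H(\theta)\ge\mu\|\theta\|^2,\qquad \|H(\theta)\|\le C\|\theta\|,\qquad \|H(\theta)-G\theta\|\le K\|\theta\|^2 .
\end{equation}
Fix $k\in\{a,b\}$ and omit it from the notation. As in LCS, we treat the estimator and its bootstrap version together, by taking either $U_t=1$ for all $t$ or $U_t=V_t$ for all $t$. The recursion becomes
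\begin{equation}\label{eq:rec}
S_t(\theta)=U_t\sum_{i\in I_t}g(Z_i,\theta),\qquad x_t=\theta_{t-1}-\frac{S_t(\theta_{t-1})}{a_t},\qquad\theta_t=\Pi(x_t).
\end{equation}
Note that $n_T\asymp T^{1+\beta}$ and $a_t\asymp t^\alpha$, where $\alpha=\rho+\beta$.

\subsection{Preliminary Lemmas}\label{S:prelim}
We quote two classical facts that hold under Assumption \ref{A:data}. See \citet{Ibragimov} and \citet[Section 20, Lemmas 1 and 3 and Theorem 20.1]{Billingsley}.
\begin{itemize}
\item[(F1)] If the real square-integrable variables $X$ and $Y$ are functions of $(Z_i)_{i\le s}$ and $(Z_i)_{i\ge s+j}$, respectively, then $|\mathrm{Cov}(X,Y)|\le2\{\phi(j)\,\E X^2\,\E Y^2\}^{1/2}$.
\item[(F2)] If $f$ is real, $\E f(Z)=0$ and $\E f^2(Z)<\infty$, then $\sigma^2=\E f^2(Z)+2\sum_{j\ge1}\E\{f(Z_1)f(Z_{1+j})\}$ converges absolutely. Moreover, $n^{-1/2}\sum_{i\le n}f(Z_i)$ converges in law to $N(0,\sigma^2)$, and its variance converges to $\sigma^2$.
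\end{itemize}

\begin{lemma}\label{lem:var}
Consider $n$ disjoint non-empty intervals of indices, ordered from left to right. Let $X_j$ be a square-integrable vector function of the observations in the $j$-th interval. With $\kappa=1+4\sum_j\phi^{1/2}(j)$,
\[
\E\Big\|\sum_{j=1}^n(X_j-\E X_j)\Big\|^2\le\kappa\sum_{j=1}^n\E\|X_j\|^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat one coordinate. For $i\ne j$, (F1) gives $|\mathrm{Cov}(X_i,X_j)|\le\phi^{1/2}(|i-j|)(\E X_i^2+\E X_j^2)$. Sum over $i\neq j$ and add the variances.
\end{proof}

The trajectory is a function of $(W_t,U_t)_{t\ge1}$. Besides the true law $\pr$ of this sequence, consider for $m\ge1$ the law
\[
\pr_m=\law(W_1,\ldots,W_m)\otimes\bigotimes_{t>m}\law(W_t)\otimes\law(U_1,U_2,\ldots),
\]
with expectation $\E_m$. It makes the blocks after the $m$-th independent and keeps the dependence inside each block. The next lemma is the classical block inequality \citep{VR,Eberlein,Yu}, written for infinitely many blocks.

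\begin{lemma}\label{lem:tv}
For every event $E$ determined by $(W_t,U_t)_{t\ge1}$,
\[
|\pr(E)-\pr_m(E)|\le\varepsilon_m:=\sum_{t\ge m}\phi(B_t).
\]
\end{lemma}
\begin{proof}
Let $X=(W_1,\ldots,W_t)$ and $Y=W_{t+1}$. They are separated by $b_t$ observations, where $b_t=B_t$ if $k=a$ and $b_t=B_{t+1}$ if $k=b$. Consider a finite union $\bigcup_jA_j\times A_j'$ with disjoint $A_j$. Its probabilities under $\law(X,Y)$ and $\law(X)\otimes\law(Y)$ differ by at most $\sum_j\pr(X\in A_j)\phi(b_t)\le\phi(b_t)$. Such unions form an algebra, so the monotone class theorem extends the bound to all measurable sets.

The laws $\pr_{t+1}$ and $\pr_t$ are the products of these two laws with a common factor. Hence $|\pr_{t+1}(E)-\pr_t(E)|\le\phi(b_t)$ for all $E$. If $E$ depends only on the first $T\ge m$ rounds, then $\pr(E)=\pr_T(E)$, and the claim follows by summing over $m\le t<T$. The monotone class theorem extends it to all $E$.
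\end{proof}

By Assumption \ref{A:rate}(ii), $\varepsilon_m\to0$. Constants below may depend on $m$. This is harmless because we always let $T\to\infty$ before $m\to\infty$.

\subsection{Consistency}\label{S:cons}
For fixed $\theta\in\Theta$, split each second moment into a variance and a squared mean. Lemma \ref{lem:var} and \eqref{eq:H} then give
\begin{equation}\label{eq:mom}
\begin{gathered}
\E S_t(\theta)=B_tH(\theta),\qquad \E\|S_t(\theta)\|^2\le C(B_t+B_t^2\|\theta\|^2),\\
\E\|S_t(\theta)-S_t(0)\|^2\le C\{B_th(\theta)+B_t^2\|\theta\|^2\}.
\end{gathered}
\end{equation}
Let $\F_t=\sigma(W_s,U_s:s\le t)$. Under $\pr_m$ and for $t>m$, the pair $(W_t,U_t)$ has its original law and is independent of $\F_{t-1}$. So \eqref{eq:mom} holds under $\pr_m$ conditionally on $\F_{t-1}$, with $\theta=\theta_{t-1}$.

\begin{lemma}\label{lem:rate}
For each $m$, $\E_m\|\theta_t\|^2\lesssim1/a_t$. Moreover, $\pr_m$-almost surely, $\theta_t\to0$ and $\theta_t=x_t$ for all large $t$.
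\end{lemma}
\begin{proof}
Each $x_t$ is square-integrable by Assumption \ref{A:loss}, and $\|\theta_t\|\le\|x_t\|$ because $\Pi$ is a contraction that fixes $0$. Expand the square in \eqref{eq:rec} and use \eqref{eq:H} and \eqref{eq:mom}. For all $t$ beyond a deterministic index,
\begin{align}
\E_m(\|x_t\|^2\mid\F_{t-1})&\le(1-2\mu\gamma_t+C\gamma_t^2)\|\theta_{t-1}\|^2+C\gamma_t/a_t\notag\\
&\le(1-\mu\gamma_t)\|x_{t-1}\|^2+C_0\gamma_tt^{-\alpha},\label{eq:drift}
\end{align}
where $C_0$ is a constant. Put $u_t=t^\alpha\E_m\|x_t\|^2$. Since $\{t/(t-1)\}^\alpha=1+o(\gamma_t)$, for large $t$ we get
\[
u_t\le(1-\mu\gamma_t/2)u_{t-1}+C_0\gamma_t\le\max\{u_{t-1},2C_0/\mu\}.
\]
Thus $u_t$ is bounded, which proves the first claim.

Next, $\sum_s\gamma_ss^{-\alpha}<\infty$. By \eqref{eq:drift}, the process $\|x_t\|^2+C_0\sum_{s>t}\gamma_ss^{-\alpha}$ is a non-negative supermartingale from some index on. It converges almost surely, and the limit is zero by Fatou's lemma because its mean tends to zero. Hence $x_t\to0$. As $0$ is interior to $\Theta$, eventually $x_t\in\Theta$ and $\theta_t=x_t$.
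\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cons}]
Take $U_t=1$. Lemmas \ref{lem:tv} and \ref{lem:rate} give $\pr(\theta_t\not\to0)\le\varepsilon_m$ for every $m$. So both trajectories tend to zero almost surely, and so does their weighted average.
\end{proof}

\subsection{Asymptotic Normality}\label{S:clt}
\begin{lemma}\label{lem:lin}
Under the true law $\pr$,
\[
R_T:=\sum_{t=1}^T\{B_tG\theta_t+S_t(0)\}=o_P(\sqrt{n_T}).
\]
\end{lemma}
\begin{proof}
It suffices to prove the statement under each $\pr_m$. Indeed, Lemma \ref{lem:tv} then gives $\limsup_T\pr(\|R_T\|>\delta\sqrt{n_T})\le\varepsilon_m$ for all $\delta>0$ and all $m$.

Fix $m$ and work under $\pr_m$. The first $m$ terms of $R_T$ are negligible. For $t>m$, write
\[
B_tG\theta_t+S_t(0)=S_t(\theta_{t-1})-\xi_t+Q_t,
\]
where
\[
\xi_t=S_t(\theta_{t-1})-S_t(0)-B_tH(\theta_{t-1}),\qquad Q_t=B_t\{G\theta_t-H(\theta_{t-1})\}.
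\]
We sum each of the three terms over $m<t\le T$. By Lemma \ref{lem:rate} and $a_{t-1}\asymp a_t$,
\begin{equation}\label{eq:key}
B_t\,\E_m\|\theta_{t-1}\|^2\lesssim\gamma_t .
\end{equation}

\textbf{Step 1: the telescoping sum.} By \eqref{eq:rec} and Lemma \ref{lem:rate}, almost surely $S_t(\theta_{t-1})=a_t(\theta_{t-1}-\theta_t)$ for all but finitely many $t$. Up to an almost surely bounded error, the first sum is therefore
\[
\sum_{t=m+1}^Ta_t(\theta_{t-1}-\theta_t)=a_{m+1}\theta_m-a_T\theta_T+\sum_{t=m+1}^{T-1}(a_{t+1}-a_t)\theta_t .
\]
Since $\E_m\|\theta_t\|\lesssim a_t^{-1/2}$ and $a_{t+1}\asymp a_t$, the expected norm of the right side is at most
\[
C\Big(1+\sqrt{a_T}+\sum_{t<T}|\sqrt{a_{t+1}}-\sqrt{a_t}|\Big).
\]
This is $o(\sqrt{n_T})$ by $\rho<1$ and Assumption \ref{A:rate}(iii).

\textbf{Step 2: the martingale.} By \eqref{eq:mom}, $\xi_t$ is $S_t(\theta_{t-1})-S_t(0)$ minus its conditional mean given $\F_{t-1}$. The $\xi_t$ are thus orthogonal, and \eqref{eq:mom} and \eqref{eq:key} give
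\[
\E_m\Big\|\sum_{t=m+1}^T\xi_t\Big\|^2\le C\sum_{t=m+1}^TB_t\{\E_mh(\theta_{t-1})+\gamma_t\}=o(n_T).
\]
Here $\E_mh(\theta_{t-1})\to0$ by Assumption \ref{A:loss}(iv), since $h$ is bounded and $\theta_t\to0$ almost surely.

\textbf{Step 3: the remainder.} Because $\Pi$ is a contraction that fixes $\theta_{t-1}$, we have $B_t\|\theta_t-\theta_{t-1}\|\le\gamma_t\|S_t(\theta_{t-1})\|$. Together with \eqref{eq:H}, this gives
\[
\|Q_t\|\le C\gamma_t\|S_t(\theta_{t-1})\|+KB_t\|\theta_{t-1}\|^2 .
\]
By \eqref{eq:mom} and \eqref{eq:key}, $\E_m\|S_t(\theta_{t-1})\|^2\lesssim B_t$. Using \eqref{eq:key} again and $\rho>1/2$,
\[
\sum_{t=m+1}^T\E_m\|Q_t\|\lesssim\sum_{t\le T}\gamma_t\sqrt{B_t}\lesssim T^{1-\rho+\beta/2}=o(\sqrt{n_T}).
\]
Markov's inequality, applied in each step, finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
Apply Lemma \ref{lem:lin} with $U_t=1$ to $k=a$ and to $k=b$, and add the results. The sets $I_t^a,I_t^b$ with $t\le T$ partition $\{1,\ldots,n_T\}$, so
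\[
n_TG\overline\theta_T+\sum_{i=1}^{n_T}g(Z_i,0)=o_P(\sqrt{n_T}).
\]
This is the stated expansion. The limit follows from (F2) with $f=v^\top G^{-1}g(\cdot,0)$, $v\in\mathbb R^d$, and the Cram\'er--Wold device.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}}\label{S:boot}
Let $y_t=G^{-1}\sum_{i=n_{t-1}+1}^{n_t}g(Z_i,0)$. Apply Lemma \ref{lem:lin} to both trajectories, first with $U_t=V_t$ and then with $U_t=1$. Subtracting, we obtain
\[
\sqrt{n_T}\,(\overline\theta_T^*-\overline\theta_T)=Y_T+\delta_T,\qquad Y_T=\frac1{\sqrt{n_T}}\sum_{t=1}^T(1-V_t)y_t,\qquad\delta_T\cip0 .
\]
The term $\delta_T$ moves the conditional law by at most $\E(\|\delta_T\|\wedge2\mid\mathcal D_T)$ in bounded Lipschitz distance, and this tends to zero in $L_1$. It remains to treat $Y_T$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:lln}
\frac1{n_T}\sum_{t=1}^Ty_ty_t^\top\cip\Sigma,\qquad\lambda_T:=\frac1{n_T}\max_{t\le T}\|y_t\|^2\cip0 .
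\end{equation}
The method is truncation under uniform integrability, in the spirit of \citet{Carlstein}. Fix $v\in\mathbb R^d$, and put $\sigma^2=v^\top\Sigma v$ and $q_t=(v^\top y_t)^2/(2B_t)$. By stationarity and (F2), $q_t\cid\sigma^2\chi_1^2$ and $\E q_t\to\sigma^2$. The non-negative variables $q_t$ are therefore uniformly integrable, so $\tau(c)=\sup_t\E(q_t-c)_+\to0$ as $c\to\infty$.

The weights $w_t=2B_t/n_T$, $t\le T$, sum to one, and their maximum $\overline w_T$ is $O(1/T)$. Split $q_t=(q_t\wedge c)+(q_t-c)_+$ and apply Lemma \ref{lem:var} to $w_t(q_t\wedge c)$. This gives
\[
\E\Big|\sum_{t=1}^Tw_t(q_t-\E q_t)\Big|\le c\sqrt{\kappa\overline w_T}+2\tau(c).
\]
The same splitting gives $\E\max_{t\le T}w_tq_t\le c\,\overline w_T+\tau(c)$. Let $T\to\infty$ and then $c\to\infty$, and note that $\sum_tw_t\E q_t\to\sigma^2$. We find $\sum_tw_tq_t\cip\sigma^2$ and $\max_tw_tq_t\cip0$. Since $w_tq_t=(v^\top y_t)^2/n_T$ and $v$ is arbitrary, \eqref{eq:lln} follows.

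\textbf{Step 2.} Every subsequence has a further subsequence along which \eqref{eq:lln} holds almost surely. Fix a realization of the data for which it does. Then $Y_T$ is a sum of independent centered vectors, and its covariance tends to $\Sigma$ along this subsequence. For $\epsilon>0$, its Lindeberg sum is at most
\[
\Big(\frac1{n_T}\sum_{t=1}^T\|y_t\|^2\Big)\,\E_V\big[(1-V_1)^2\mathbf 1\{(1-V_1)^2\lambda_T>\epsilon^2\}\big]\to0,
\]
where $\E_V$ integrates over $V_1$ only. By Lindeberg's theorem, the bounded Lipschitz distance between $\law(Y_T\mid\mathcal D_T)$ and $N(0,\Sigma)$ tends to zero almost surely along the further subsequence. Hence it tends to zero in probability along the whole sequence.\qed

\subsection{Proof of Proposition \ref{prop:conditions}}\label{S:prop}
(i) The continuous case is dominated convergence. In the convex case, abbreviate $g(\theta)=g(Z,\theta)$ and $M=M(Z)$. Take a unit vector $e$ and $\delta>0$ with $\pm\delta e\in\Theta$. Subgradients are monotone, so $\{g(\pm\delta e)-g(\theta)\}^\top(\pm\delta e-\theta)\ge0$. Therefore
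\[
e^\top g(-\delta e)-2M\|\theta\|/\delta\le e^\top g(\theta)\le e^\top g(\delta e)+2M\|\theta\|/\delta .
\]
Using this at $\theta$ and at $0$, we get
\[
\E|e^\top\{g(\theta)-g(0)\}|\le e^\top\{H(\delta e)-H(-\delta e)\}+2\,\E(M)\|\theta\|/\delta .
\]
With $\delta=\|\theta\|^{1/2}$, the right side tends to zero as $\theta\to0$. So $g(\theta)\to g(0)$ in probability, and domination by $M\in L_2$ gives $h(\theta)\to0$.

\medskip\noindent(ii) If $a_t$ is non-decreasing, the sum telescopes and is at most $\sqrt{a_T}\asymp T^{(\rho+\beta)/2}=o(\sqrt{n_T})$. In the second case, the maximum and the total variation of $B_t^{1/2}$ on $\{1,\ldots,T\}$ are $O(T^{\beta/2})$. Those of $\gamma_t^{-1/2}$ are $O(T^{\rho/2})$, since its increments are $O(t^{\rho/2-1})$. The product $\sqrt{a_t}$ thus has total variation $O(T^{(\rho+\beta)/2})$ again.

\medskip\noindent(iii) Let $\Theta=[-1,1]$, $\gamma_t=t^{-2/3}$ and $B_t=\lceil t^{1/4}\rceil$, and start all trajectories at $1$. Let $Z_i=(Z_i',Z_i'')$ be i.i.d.\ standard normal in $\mathbb R^2$. Both examples below have $L(\theta)=\theta^2/2$ and $\Sigma=1$, and satisfy A1--A4 of LCS.

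\emph{Omitting Assumption \ref{A:loss}(iv).} Take $l(z,\theta)=\theta^2/2+z'\theta+z''|\theta|$, with generalized gradient $\theta+z'+z''\mathrm{sign}(\theta)$ and $\mathrm{sign}(0)=0$. Almost surely no iterate equals zero. Given the past, the gradient noises in each block are then i.i.d.\ $N(0,2)$. So the trajectories have the same joint law as for the loss $\theta^2/2+\sqrt2z'\theta$. Theorem \ref{thm:clt} for that loss gives $\sqrt{n_T}\,\overline\theta_T\cid N(0,2)$, although $\Sigma=1$.

\emph{Omitting Assumption \ref{A:rate}(iii).} Take $l(z,\theta)=\theta^2/2+z'\theta$. Let $V_t$ equal $1/2$ with probability $4/5$ and $3$ with probability $1/5$, so that its mean and variance are one. Theorems \ref{thm:clt} and \ref{thm:boot} give, for real $s$,
\[
\E e^{is\sqrt{n_T}\,\overline\theta_T^*}
=\E\Big[e^{is\sqrt{n_T}\,\overline\theta_T}\,\E\big\{e^{is\sqrt{n_T}(\overline\theta_T^*-\overline\theta_T)}\mid\mathcal D_T\big\}\Big]\to e^{-s^2}.
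\]
Given the weights, however, $\overline\theta_T^*$ is the estimator \eqref{eq:alg} with the deterministic learning rate $\gamma_tV_t\asymp t^{-2/3}$. If the limit $N(0,1)$ held for every such learning rate, then conditioning on the weights and dominated convergence would give the limit $e^{-s^2/2}$ instead. Hence it fails for at least one of them.\qed

\end{document}
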